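# The Computational Benefit of Smoothed Bellman Error Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

SBEED (Dai et al., 2018) and its non-smooth counterpart MSBO (Xie and Jiang, 2020) learn near-optimal policies from batch data, provided that a non-convex minimax problem is solved globally. Touati and Vincent (2020) showed that their statistical guarantees match, which left entropy regularization without a clear benefit. We prove that it has an exponential computational benefit. Under the assumptions of that analysis, the smoothed problem is solved with polynomially many samples and calls to a supervised learning oracle, for arbitrary non-convex classes. Without smoothing, every learner that uses such an oracle needs exponentially many samples or calls in the horizon, even if Bellman backups add only one function to the class. We determine the dependence on the smoothing parameter and the horizon up to a polynomial. We also show that the barrier disappears for an oracle whose losses may couple consecutive states.

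## 1 Introduction

Much of reinforcement learning (RL) with function approximation rests on one design: turn a sequential decision problem into a sequence of prediction problems, and give these to a supervised learner. Fitted Q-iteration is the standard example in batch RL. Its guarantees require the function class to be closed under Bellman backups (Munos and Szepesvári, 2008; Chen and Jiang, 2019).

Minimax methods such as SBEED and MSBO remove the closure requirement. They ask only that one class contain the solution and that a helper class contain the backups of the candidates. The price is computational. The statistical guarantees concern the global solution of a non-convex minimax problem, whereas the convergence guarantee of Dai et al. (2018) concerns stationary points. Touati and Vincent (2020) sharpened the statistical analysis of SBEED and obtained the same bound as for MSBO. They took this to suggest that smoothing brings no clear advantage.

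In this work, we determine when the minimax problem can be replaced by supervised learning. Let $\lambda$ be the smoothing parameter, $H$ the effective horizon and $C$ the concentrability coefficient. At a small constant relative accuracy, the total number of samples and oracle calls behaves as follows, up to factors polynomial in $C$, $H$ and the logarithms of the class sizes and of the number of actions.

| Losses that the oracle minimizes | $\lambda>0$ | $\lambda=0$ |
|---|---|---|
| Each term involves one state | $\min\{1/\lambda,\,C^H\}^{\Theta(1)}$ | $C^{\Theta(H)}$ |
| Each term involves one transition | polynomial | polynomial |

The first row is stated for $C\ge H^8$, and an exponential lower bound already holds with $C=\mathcal O(H^3)$. The lower bound is unconditional in the oracle model. It holds on instances that the exact minimax estimators solve with polynomially many samples.

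## 2 Preliminaries and Setting

### 2.1 Markov Decision Processes

Let $(\mathcal S,\mathcal A,\gamma,P,R,d_0)$ be a finite discounted MDP with $|\mathcal A|\ge2$, rewards in $[0,1]$ and a known initial distribution $d_0$. Put $H\triangleq1/(1-\gamma)$ and $(\mathbb PV)(s,a)\triangleq\mathbb E_{s'\sim P(\cdot|s,a)}V(s')$. A policy $\pi$ has expected discounted return $J(\pi)$ and normalized discounted occupancy measure $d^\pi$. The optimal return is $J^\star$.

**Entropy Regularized MDP:** Fix $0\le\lambda\le1/\ln|\mathcal A|$. Adding $\lambda$ times the entropy $\mathcal H(\pi(\cdot|s))$ to each reward defines $J_\lambda(\pi)$ and $V^\pi_\lambda$, with optimal quantities $J^\star_\lambda,V^\star_\lambda,Q^\star_\lambda,\pi^\star_\lambda$. Values lie in $[0,B]$, where $B\triangleq H(1+\lambda\ln|\mathcal A|)\le2H$. Every policy satisfies
$$J(\pi)\le J_\lambda(\pi)\le J(\pi)+\lambda H\ln|\mathcal A|.$$

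For $Q\in\mathbb R^{\mathcal S\times\mathcal A}$, let
$$V_Q(s)\triangleq\max_{p\in\Delta(\mathcal A)}\big\{\langle p,Q(s,\cdot)\rangle+\lambda\mathcal H(p)\big\},$$
and let $\pi_Q(\cdot|s)$ be a maximizer. With $\mathcal TQ\triangleq R+\gamma\mathbb PV_Q$, define
$$u_Q\triangleq V_Q-Q,\qquad e_Q\triangleq\mathcal TQ-Q,\qquad x_Q\triangleq(1-\gamma)\big(\mathbb E_{d_0}V_Q-J^\star_\lambda\big).$$
Then $u_Q\ge0$ and $\min_au_Q(s,a)\le\lambda\ln|\mathcal A|$. If $\lambda>0$, then $u_Q=-\lambda\ln\pi_Q$. Both $e_Q$ and $x_Q$ vanish at $Q=Q^\star_\lambda$.

### 2.2 Batch Reinforcement Learning

The learner receives $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot|s,a)$. It outputs a stationary policy. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$, and $z^+$ for $\max\{z,0\}$. The sampled residual $\tilde e_Q\triangleq r+\gamma V_Q(s')-Q(s,a)$ has conditional mean $e_Q(s,a)$.

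All classes are finite. The candidates come in one of two formats.

- **SBEED format** ($\lambda>0$). We are given $\mathcal V\subset[0,B]^{\mathcal S}$ and a class $\mathcal P$ of policies with $\lambda\|\ln\pi\|_\infty\le B$. Put $\mathcal Q\triangleq\{V+\lambda\ln\pi:V\in\mathcal V,\pi\in\mathcal P\}$, so that $V_Q=V$ and $\pi_Q=\pi$. Put $b_Q\triangleq V_Q$.
- **MSBO format** ($\lambda\ge0$; the original has $\lambda=0$). We are given $\mathcal Q$ with $0\le Q\le V_Q\le B$. Put $b_Q\triangleq Q$.

In both formats a helper class $\mathcal G\subset[0,2B]^{\mathcal S\times\mathcal A}$ is used to fit $b_Q+e_Q$.

**Oracles:** A *supervised oracle* for a class $\mathcal F$ takes one loss function $\ell_s$ per state and returns a minimizer of $\sum_s\ell_s(f(s))$ over $f\in\mathcal F$. Here $f(s)$ is the value, or the vector over actions, that $f$ assigns to $s$. This covers weighted regression, maximum likelihood and cost-sensitive classification. A *transition oracle* also accepts terms of the form $\ell(f(s),f(s'))$.

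The learner accesses each given class only through its oracle. It may evaluate returned functions anywhere.

## 3 Boosted Smoothed Bellman Error Embedding

The algorithm is derived from the following form of the telescoping lemma of Xie and Jiang (2020) and Touati and Vincent (2020).

**Lemma 1 (Telescoping Lemma).** *For every $Q$ and every policy $\pi$, possibly history-dependent,*
$$\mathbb E_{d^\pi}u_Q=x_Q+(1-\gamma)\big(J^\star_\lambda-J(\pi)\big)+\mathbb E_{d^\pi}e_Q.\tag{1}$$
*If $\lambda>0$ and $\pi$ is stationary, then*
$$\lambda\,\mathbb E_{d^\pi}\mathrm{KL}(\pi\|\pi_Q)=x_Q+(1-\gamma)\big(J^\star_\lambda-J_\lambda(\pi)\big)+\mathbb E_{d^\pi}e_Q.\tag{2}$$

For a distribution $\nu$ on $\mathcal Q$, a subscript $\nu$ denotes an average, as in $e_\nu\triangleq\mathbb E_{Q\sim\nu}e_Q$. Take $\pi=\pi^\star_\lambda$ in (2) and average over $\nu$. If $x_\nu$ and $e_\nu^+$ are small, the policies in the mixture are on average close to $\pi^\star_\lambda$. No individual candidate needs a small residual.

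It therefore suffices to minimize $x_\nu+\|e_\nu^+\|^2/(2\beta)$, which is convex in $\nu$. We use the method of Frank and Wolfe (1956), with residuals estimated by the helper class.

**Algorithm 1 (Boosted SBEED).** Fix $\beta>0$. Split the data into $T$ batches of size $m$, with empirical means $\hat{\mathbb E}_t$. Set $z_0=0$. For $t=1,\dots,T$:

1. Set $w_t=z_{t-1}^+/\beta$.
2. Choose $Q_t\in\arg\min_{Q\in\mathcal Q}\ (1-\gamma)\mathbb E_{d_0}V_Q+\hat{\mathbb E}_t[w_t\tilde e_Q]$.
3. Choose $g_t\in\arg\min_{g\in\mathcal G}\ \hat{\mathbb E}_t[(g-b_{Q_t}-\tilde e_{Q_t})^2]$, and set $\hat e_t=g_t-b_{Q_t}$.
4. Set $z_t=(1-\eta_t)z_{t-1}+\eta_t\hat e_t$, where $\eta_t=2/(t+1)$.

Output the statewise average $\hat\pi=\sum_{t=1}^T\frac{2t}{T(T+1)}\pi_{Q_t}$.

In the SBEED format, step 2 splits into two problems:
$$\max_{\pi\in\mathcal P}\hat{\mathbb E}_t[w_t\ln\pi(a|s)],\qquad\min_{V\in\mathcal V}\ (1-\gamma)\mathbb E_{d_0}V+\hat{\mathbb E}_t\big[w_t(\gamma V(s')-V(s))\big].$$
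The first is maximum likelihood with nonnegative weights. The second has a linear loss, and is also solved by least squares with sufficiently large targets. Each round makes at most three supervised calls. The remaining work is polynomial in $T$, $m$, $|\mathcal A|$ and the support size of $d_0$.

## 4 Analysis

We use the quantities of Touati and Vincent (2020), with a weaker coverage requirement. Let $Q^\circ$ minimize $\|e_Q\|$ over $\mathcal Q$, choosing $Q^\circ=Q^\star_\lambda$ when this function belongs to $\mathcal Q$.

**Assumption 1 (Concentrability).** $C_\star\triangleq\max_{\pi\in\{\pi^\star_\lambda,\pi_{Q^\circ}\}}\|d^\pi/\mu\|^2<\infty$.

**Assumption 2 (Approximate realizability).** $\|e_{Q^\circ}\|^2\le\epsilon_{\mathcal Q}$.

**Assumption 3 (Helper class).** $\max_{Q\in\mathcal Q}\min_{g\in\mathcal G}\|g-b_Q-e_Q\|^2\le\epsilon_{\mathcal G}$.

An instance is *$C$-regular* if $Q^\star_\lambda\in\mathcal Q$, $\epsilon_{\mathcal G}=0$, and $\|d^\pi/\mu\|^2\le C$ for every policy $\pi$.

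Identity (2) controls a divergence only on the states visited by $\pi^\star_\lambda$. The next lemma shows that this is enough.

**Lemma 2 (Suboptimality).** *If $\lambda>0$, every stationary policy $\pi$ satisfies*
$$J^\star_\lambda-J_\lambda(\pi)\le18BH\;\mathbb E_{d^{\pi^\star_\lambda}}\mathrm{KL}(\pi^\star_\lambda\|\pi).$$

**Theorem 1 (Performance guarantee of Boosted SBEED).** *Let $\lambda>0$, and put*
$$\iota\triangleq\ln\frac{4T|\mathcal Q||\mathcal G|}{\delta},\qquad\zeta^2\triangleq\epsilon_{\mathcal Q}+\epsilon_{\mathcal G}+\frac{B^2\iota}m+\frac{B^2}T.$$
*In either format, with probability at least $1-\delta$,*
$$J^\star-J(\hat\pi)\le\lambda H\ln|\mathcal A|+\frac{BH}{\lambda}\,\mathcal O\Big(\beta C_\star+\frac{\zeta^2}\beta\Big).$$
*For $\beta=\zeta/\sqrt{C_\star}$, the last term is $\mathcal O(BH\sqrt{C_\star}\,\zeta/\lambda)$.*

Taking $m=\lceil T\iota\rceil$ gives the following statement.

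**Theorem 2 (Sample and oracle complexity with smoothing).** *Let $\epsilon\in(0,1)$, $\lambda=\epsilon/(2\ln|\mathcal A|)$ and $\epsilon_{\mathcal Q}=\epsilon_{\mathcal G}=0$. With*
$$T=\mathcal O\big(C_\star H^4\ln^2|\mathcal A|/\epsilon^4\big)$$
*rounds and $\mathcal O(T^2\iota)$ samples, Algorithm 1 achieves $J^\star-J(\hat\pi)\le\epsilon H$ with probability at least $1-\delta$.*

Without smoothing, no such result is possible.

**Theorem 3 (Lower bound).** *Let $H\ge6$ and $\rho\ge8$, let $K\ge2$ and $T\ge1$ be integers, and let $0\le\lambda\le\rho^{1-K}/16$. Consider any learner, in either format, that makes at most $T$ supervised calls and uses*
$$n\le\rho^{K-1}/100$$
*samples. There is a $32(K+2)\rho^2H^2$-regular instance, with two actions and classes of size polynomial in $T$, on which*
$$J^\star-J(\hat\pi)\ge e^{-4K/H}H/16$$
*with probability at least $0.9$. In the MSBO format, $|\mathcal Q|=\mathcal O(T^3)$ and $\mathcal G=\mathcal Q\cup\{g_0\}$ for one known function $g_0$.*

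The learner may know $\mu$, choose arbitrary losses adaptively and use unlimited computation. The number of states is polynomial in $T$, $H$ and $\rho^K$.

For example, take $\lambda=0$, $\rho=8$, $K=\lfloor H\rfloor$ and $T=8^K$. Then $C=\mathcal O(H^3)$ and $\ln|\mathcal G|=\mathcal O(H)$, so exact MSBO needs only $\mathrm{poly}(H)$ samples (Xie and Jiang, 2020). Yet a learner with supervised oracles needs $2^{\Omega(H)}$ samples or calls to lose less than $H/1000$.

The hard instance is a ladder on which each wrong action moves the agent to a costlier level. The wrong candidates have the same label distribution as the true one at each individual state. They differ from it in how labels are correlated across a transition, and a supervised oracle can hardly detect this. The one exception is a label of probability about $\rho^{1-K}$ near the initial state.

The form of this lower bound is the correct one.

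**Theorem 4 (Matching upper bound).** *Let $\lambda\ge0$, $\epsilon\in(0,1)$ and*
$$\Lambda\triangleq\big(109\,CH^2/\epsilon^2\big)^{\lceil H\ln(3/\epsilon)\rceil}.$$
*On $C$-regular instances, a learner with supervised oracles achieves*
$$J^\star-J(\hat\pi)\le(\lambda\ln|\mathcal A|+\epsilon)H\tag{3}$$
*with probability at least $1-\delta$. Its number of calls is polynomial in $\min\{1/\lambda,\Lambda\}$, $C$, $H$, $1/\epsilon$ and $\ln|\mathcal A|$. Its sample size is at most such a polynomial times $\ln(2|\mathcal Q||\mathcal G|/\delta)$.*

To compare the two bounds, take two actions, $\lambda\le\epsilon=1/2000$, $H\ge6$ and $C\ge H^8$. Then $\Lambda=C^{\mathcal O(H)}$. In Theorem 3 we may take $K=\lfloor H\rfloor$ and $\rho=C^{\Omega(1)}$, decreasing $\rho$ and then $K$ if the condition on $\lambda$ requires it. This gives a lower bound of order $\min\{1/\lambda,C^{\Omega(H)}\}$, and hence the first row of the table.

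The restriction to one state per loss term cannot be dropped from Theorem 3.

**Theorem 5 (Transition oracles).** *Let $\lambda\ge0$. With a transition oracle for $\mathcal Q$ and a least-squares oracle for $\mathcal G$, the conclusion of Theorem 4 holds with no dependence on $\min\{1/\lambda,\Lambda\}$.*

Nested optimization is therefore avoidable even for MSBO. A transition oracle is, however, a much stronger primitive. For the class of all tables with entries in a finite grid, supervised calls are solved state by state, whereas transition calls can encode graph coloring.

**Comparison with prior analyses of SBEED:** Theorem 1 concerns the output of an explicit iteration rather than a presumed global optimum. In the realizable case it needs coverage of $\pi^\star_\lambda$ only. Its approximation terms are those of Touati and Vincent (2020) multiplied by $B/\lambda$. Its statistical rate is $n^{-1/4}$, against their $n^{-1/2}$ for the exact minimax solution.

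The convex relaxation descends from approximate linear programming (de Farias and Van Roy, 2003). Zhan et al. (2022) and Uehara et al. (2023) use regularized Lagrangians to learn under partial coverage, assuming a realizable class of multipliers and a minimax solver. We construct the multipliers from the helper class. Lemma 2 is related to the Hellinger bounds for imitation learning of Foster et al. (2024).

**Comparison with MSBO and known barriers:** As far as we know, neither a global reduction to plain minimization nor an oracle lower bound was available under the assumptions of MSBO. Our construction borrows hidden unreachable states from Foster et al. (2022). Constructions with geometrically spaced scales also appear in Jia et al. (2024) and Li (2026). Those lower bounds are statistical, whereas our instances are statistically easy.

Golowich et al. (2024) separate online exploration from regression, while our learner has exploratory data. Liu et al. (2026) show that partial coverage is statistically insufficient when $\lambda=0$. Foster et al. (2025) obtain a benefit of regularization for linear values with reset access.

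## 5 Conclusion and Future Work

Entropy regularization makes batch RL with a helper class polynomially reducible to supervised learning. Without it, the cost of any such reduction is exponential in the horizon.

Our bounds are tight only up to a polynomial. In particular, the exponent of $1/\lambda$ in the sample size lies between one and four, and we do not know whether a supervised reduction can attain the rate $n^{-1/2}$. The lower bound concerns black-box access and independent transitions. Extending it to complete trajectories remains open.

---

## A Outline

1. Appendix B collects the notation.
2. Appendices C and D prove Lemmas 1 and 2.
3. Appendix E proves Theorem 1.
4. Appendix F proves Theorem 3.
5. Appendix G proves Theorems 4 and 5.
6. Appendix H contains the technical lemmas.

## B Notations

| Symbol | Meaning | Range |
|---|---|---|
| $V_Q,\ u_Q,\ \mathcal TQ$ | value, action gap and backup of $Q\in\mathcal Q$ | $[0,B]$ |
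| $Q=V_Q-u_Q$ | candidate | $[-B,B]$ |
| $e_Q,\ \tilde e_Q,\ \hat e_t$ | true, sampled and fitted residuals | $[-B,2B]$ |
| $x_Q$ | $(1-\gamma)(\mathbb E_{d_0}V_Q-J^\star_\lambda)$ | $[-2,2]$ |

We abbreviate $Q^\star=Q^\star_\lambda$, $\pi^\star=\pi^\star_\lambda$, $d^\star=d^{\pi^\star}$ and $u^\star=u_{Q^\star}$. Constants in $\mathcal O(\cdot)$ are absolute.

## C Proof of Lemma 1

The sum $\sum_t\gamma^t\big(V_Q(s_t)-\gamma V_Q(s_{t+1})\big)$ telescopes, so
$$\mathbb E_{d^\pi}[V_Q-\gamma\mathbb PV_Q]=(1-\gamma)\mathbb E_{d_0}V_Q.$$
Also $\mathbb E_{d^\pi}R=(1-\gamma)J(\pi)$ and $u_Q-e_Q=V_Q-\gamma\mathbb PV_Q-R$. This gives (1). Subtracting $\lambda\mathbb E_{d^\pi}\mathcal H(\pi)=(1-\gamma)(J_\lambda(\pi)-J(\pi))$ from both sides gives (2). ∎

## D Proof of Lemma 2

Let $W=V^\star_\lambda-V^\pi_\lambda\in[0,B]$. Fix a state $s$, and put
$$f(a)=\gamma(\mathbb PW)(s,a),\qquad h^2=\sum_a\big(\sqrt{\pi(a|s)}-\sqrt{\pi^\star(a|s)}\big)^2.$$
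The Bellman equations give $W(s)=\lambda\mathrm{KL}(\pi\|\pi^\star)+\mathbb E_\pi f$.

Apply the elementary inequality $t\ln t-t+1\le(2+(\ln t)^+)(\sqrt t-1)^2$ to $t=\pi/\pi^\star$, and average under $\pi^\star$. Since $\lambda\ln(1/\pi^\star)\le B$ and $\lambda\ln2\le B$,
$$\lambda\mathrm{KL}(\pi\|\pi^\star)\le(2\lambda+B)h^2\le4Bh^2.$$

Let $\bar f$ and $\sigma^2$ be the mean and variance of $f$ under $\pi^\star$. Write
$$\pi-\pi^\star=(\sqrt\pi-\sqrt{\pi^\star})^2+2\sqrt{\pi^\star}(\sqrt\pi-\sqrt{\pi^\star}).$$
Summing against $f-\bar f$ and using Cauchy–Schwarz,
$$\mathbb E_\pi f-\bar f\le Bh^2+2h\sigma\le5Bh^2+\frac{\sigma^2}{4B}.$$
Thus $W(s)-\bar f\le9Bh^2+\sigma^2/(4B)$.

The function $\Phi(w)=w+w^2/(2B)$ is increasing and $2$-Lipschitz on $[0,B]$. Hence
$$\Phi(W(s))\le\Phi(\bar f)+\frac{\sigma^2}{2B}+18Bh^2=\mathbb E_{\pi^\star}\Phi(f)+18Bh^2.$$
Convexity and $\Phi(0)=0$ give $\Phi(f)\le\gamma\mathbb P\Phi(W)$. Unrolling along $\pi^\star$ yields
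$$\mathbb E_{d_0}W\le\mathbb E_{d_0}\Phi(W)\le18BH\,\mathbb E_{d^\star}h^2.$$
Finally, $h^2\le\mathrm{KL}(\pi^\star\|\pi)$. ∎

## E Proof of Theorem 1

### E.1 Concentration

Condition on the batches before round $t$. Then $w_t$ is fixed and $0\le w_t\le2B/\beta$. Bernstein's inequality (Lemma 6) and a union bound give, with probability at least $1-\delta/2$, for all $t$ and $Q$,
$$\big|\hat{\mathbb E}_t[w_t\tilde e_Q]-\langle w_t,e_Q\rangle_\mu\big|=\mathcal O\Big(B\|w_t\|\sqrt{\frac\iota m}+\frac{B^2\iota}{\beta m}\Big).\tag{4}$$

For fixed $Q$ and $g$, let $X=(g-b_Q-\tilde e_Q)^2-(e_Q-\tilde e_Q)^2$. Then
$$|X|\le4B^2,\qquad\mathbb EX=\|g-b_Q-e_Q\|^2,\qquad\mathbb EX^2\le16B^2\,\mathbb EX.$$
With probability at least $1-\delta/2$, Bernstein's inequality gives $|\hat{\mathbb E}_tX-\mathbb EX|\le\frac12\mathbb EX+\mathcal O(B^2\iota/m)$ for all $t,Q,g$. Comparing $g_t$ with the best member of $\mathcal G$,
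$$\|\hat e_t-e_{Q_t}\|^2\le3\epsilon_{\mathcal G}+\mathcal O(B^2\iota/m).\tag{5}$$

### E.2 Bound on the penalized objective

Identity (2) with $Q=Q^\circ$ and $\pi=\pi_{Q^\circ}$ gives $x_{Q^\circ}\le\sqrt{C_\star\epsilon_{\mathcal Q}}$. Compare $Q_t$ with $Q^\circ$ in step 2, and use (4), (5) and $\|e_{Q^\circ}\|\le\zeta$:
$$x_{Q_t}+\langle w_t,\hat e_t\rangle_\mu\le\sqrt{C_\star}\,\zeta+\mathcal O\big(\|w_t\|\zeta+\zeta^2/\beta\big)\le\sqrt{C_\star}\,\zeta+\frac\beta2\|w_t\|^2+\mathcal O(\zeta^2/\beta).\tag{6}$$

Let $\nu_t$ be the mixture of $Q_1,\dots,Q_t$ with the weights used in $z_t$. Put $F_0=0$ and
$$F_t=x_{\nu_t}+\frac{\|z_t^+\|^2}{2\beta}.$$
The function $z\mapsto(z^+)^2/2$ has a $1$-Lipschitz derivative. Moreover $|\hat e_t-z_{t-1}|\le3B$ and $\langle w_t,z_{t-1}\rangle_\mu=\beta\|w_t\|^2$. Therefore
$$F_t\le(1-\eta_t)F_{t-1}+\eta_t\Big(x_{Q_t}+\langle w_t,\hat e_t\rangle_\mu-\frac\beta2\|w_t\|^2\Big)+\frac{9B^2\eta_t^2}{2\beta}.$$
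By (6) and Lemma 4, $F_T\le\sqrt{C_\star}\,\zeta+\mathcal O(\zeta^2/\beta)$.

### E.3 Bound on the suboptimality

Let $\nu=\nu_T$. By (5), $\|z_T-e_\nu\|=\mathcal O(\zeta)$. Convexity of the divergence and (2) give
$$\begin{aligned}\lambda\,\mathbb E_{d^\star}\mathrm{KL}(\pi^\star\|\hat\pi)&\le x_\nu+\mathbb E_{d^\star}e_\nu\\&\le x_\nu+\sqrt{C_\star}\,\|z_T^+\|+\mathcal O(\sqrt{C_\star}\,\zeta)\\&\le F_T+\beta C_\star/2+\mathcal O(\sqrt{C_\star}\,\zeta).\end{aligned}$$
Since $2\sqrt{C_\star}\zeta\le\beta C_\star+\zeta^2/\beta$, this is $\mathcal O(\beta C_\star+\zeta^2/\beta)$. Apply Lemma 2 and add the regularization bias $\lambda H\ln|\mathcal A|$. ∎

## F Proof of Theorem 3

We construct a random instance with actions $\{0,1\}$. We may assume $n\ge1$: if $n=0$, read $n$ as $1$ when choosing $M$ and in (9).

### F.1 Labels and values

Write rewards as $R=\frac12-c$, and call $c$ the cost. Let $\bar V=H(\frac12+\lambda\ln2)$. For $\Gamma\ge0$, put $\chi(\Gamma)=\lambda\ln\cosh(\Gamma/(2\lambda))$, or $\chi(\Gamma)=\Gamma/2$ if $\lambda=0$. This function increases continuously from $0$ to $\infty$, and $0\le\Gamma/2-\chi(\Gamma)\le\lambda$.

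A *label* $y=(v,\Gamma,j)$ consists of a value, a gap and a preferred action. Define
$$q(y,j)=v-\chi(\Gamma)+\Gamma/2,\qquad q(y,1-j)=v-\chi(\Gamma)-\Gamma/2.$$
A *labeling* $\mathbf y$ assigns a label to each state. It defines
$$Q_{\mathbf y}(s,a)=\bar V-\lambda\ln2+q(\mathbf y(s),a),$$
and we write $V_{\mathbf y},u_{\mathbf y},\pi_{\mathbf y}$ for the associated objects. Then $V_{\mathbf y}(s)=\bar V+v(\mathbf y(s))$, and the equation $Q_{\mathbf y}=\mathcal TQ_{\mathbf y}$ reads
$$q(\mathbf y(s),a)=-c(s)+\gamma\,\mathbb E\big[v(\mathbf y(s'))\mid s,a\big].\tag{7}$$

The state space consists of the initial state $s_0$ and $K+2$ *cells* of $M$ states each: levels $0,\dots,K$ and a sink. Here $M$ is a sufficiently large polynomial in $T$, $H$ and $\rho^K$. The distribution $\mu$ chooses uniformly among $s_0$ and the $K+1$ levels, then a uniform state in the chosen level, then a uniform action.

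Put $p=1/(\rho H)$, and interpret the index $K+1$ as $K$. For $1\le k\le K$, let
$$D_k=\frac H8\rho^{k-K},\qquad\Gamma_k=\gamma(D_{k+1}-D_k),\qquad c_k=\frac{D_k}H+\chi(\Gamma_k)-\frac{\Gamma_k}2.$$
The condition on $\lambda$ says that $\lambda\le D_1/(2H)$. Thus $D_k/(2H)\le c_k\le D_k/H$. Since $p\chi(\Gamma_k)\le p\rho D_k/2\le c_k$, there is $\Gamma_k'\ge0$ with
$$p\chi(\Gamma_k)+(1-p)\chi(\Gamma'_k)=c_k.$$

Each cell has a *prior* on labels, under which $j$ is uniform and independent of $(v,\Gamma)$. On the levels, $(v,\Gamma)$ is either *core* or *filler*:

| Level | Cost | Core | Filler | Probability of core |
|---|---|---|---|---|
| $k\ge1$ | $c_k$ | $(-D_k,\Gamma_k)$ | $\big(\frac{p}{1-p}D_k,\Gamma'_k\big)$ | $p$ |
| $0$ | $c_0=0$ | $(-\gamma D_1,0)$ | $(D_K,0)$ | $\frac{D_K}{D_K+\gamma D_1}$ |

In the sink, $(v,\Gamma)=(\pm H/2,0)$ with a uniform sign. The state $s_0$ has cost $0$ and the fixed label $(-\gamma^2D_1,0,0)$. A *random labeling* draws all labels independently from these priors.

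By construction,
$$\mathbb E\,v(y)=0\ \text{ in every cell},\qquad\mathbb E\,q(y,a)=-c_k\ \text{ on level }k\text{, for both actions}.\tag{8}$$

All labels on the levels satisfy $|q|\le D_K$. This is clear on level $0$. For a core label on level $k\ge1$, the two values of $q$ are $-c_k-\gamma D_k$ and $-c_k-\gamma D_{k+1}$. For a filler label, use $0\le v\le D_k/47$, $\chi(\Gamma_k')\le D_k/3$ and $\lambda\le D_k/12$.

### F.2 The MDP

Draw a random labeling $\mathbf y^\star$. Each state with a core label is independently declared *real* with probability $p/4$. All other states in the cells are *spurious*. The *type* $\tau$ of a state consists of its cell, its label and this flag. Write $\Pr(\tau)$ for its probability within the cell.

Independently draw two lists $\mathcal L_1,\mathcal L_2$ of random labelings, of sizes
$$N=40000\,T^3,\qquad N_2=N(N+2)^2.$$

A transition from $s_0$ or from a level first selects a type, and then a state of that type. Types are selected as follows.

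- **Initial and real states.** The state $s_0$ moves to a real type on level $0$. Real states on level $0$ move to a real type on level $1$. A real state on level $k\ge1$ moves to a real type on level $k$ under its preferred action, and on level $k+1$ otherwise. The new preferred action is always uniform. Call the resulting law on (cell, label) pairs $P_{\rm real}$.
- **Spurious states.** For a label $y$ on level $k$ and an action $a$, define a law $P_{\rm avg}$ on (cell, label) pairs. It selects level $k$ or level $k+1$ with probability $1/4$ each, with a label from the prior. With probability $1/2$ it selects the sink, with uniform $j$ and a sign of mean
$$\frac{4\,(q(y,a)+c_k)}{\gamma H}\in[-1,1].$$
Filler states use $P_{\rm avg}$. Spurious core states use $(P_{\rm avg}-\frac p4P_{\rm real})/(1-\frac p4)$. The selected type is always spurious.

The last law is nonnegative. Indeed, $P_{\rm real}$ puts mass $1/2$ on each of two core labels, and $P_{\rm avg}$ gives each of them mass at least $p/8$.

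Sink states are absorbing, with cost $-v/H$. They are neither reachable from $s_0$ nor in the support of $\mu$.

Equation (7) holds for $\mathbf y^\star$ at $s_0$, at real states and in the sink, by substitution. It holds for $P_{\rm avg}$ by (8) and the choice of the sign. It therefore holds at spurious states, since their laws are affine combinations of $P_{\rm avg}$ and $P_{\rm real}$. Hence $Q^\star=Q_{\mathbf y^\star}$.

It remains to select a state within a type. For a state $s$, let $X_s\in\mathbb R^N$ collect the values $v(\mathbf y(s))$ for $\mathbf y\in\mathcal L_1$, divided by their prior standard deviation. Its coordinates are independent and centered, have unit variance, and are independent of the types. Let $\bar X$ and $\Sigma$ be the averages of $X_s$ and $X_sX_s^\top$ over the states of type $\tau$. Select $s$ with probability
$$E_\tau(s)\propto1-\bar X^\top\Sigma^{-1}X_s.$$
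Then $\sum_sE_\tau(s)X_s=0$ exactly.

The numbers $1/\Pr(\tau)$ and $\|X_s\|_\infty$ are polynomially bounded in $H$ and $\rho^K$. By Hoeffding's inequality, our choice of $M$ makes the type frequencies, $\bar X$ and $\Sigma$ approximate $\Pr(\tau)$, $0$ and the identity to any prescribed inverse-polynomial accuracy. So with probability at least $0.99$, all $E_\tau$ are well defined and satisfy
$$\big|M\Pr(\tau)E_\tau(s)-1\big|\le\frac1{100n}\quad\text{for every }s\text{ of type }\tau.\tag{9}$$
Call such an instance *valid*.

### F.3 Regularity

Only $s_0$ and real states are reachable, and real types have $\Pr(\tau)\ge p^2/8$. By (9), every policy visits a given real state with probability at most $16/(Mp^2)$ at each time. On the levels, $\mu(s,a)=1/(2(K+2)M)$. Hence $d^\pi/\mu\le32(K+2)\rho^2H^2$, also at $s_0$. The same bound applies to $\|d^\pi/\mu\|^2$.

Let $g_0=\frac12-c+\gamma\bar V$ on the support of $\mu$, and $g_0=0$ elsewhere. By the choice of $E_\tau$, we have $\mathcal TQ_{\mathbf y}=g_0$ on this support for every $\mathbf y\in\mathcal L_1$.

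In the MSBO format, take
$$\mathcal Q=\{Q_{\mathbf y}:\mathbf y\in\mathcal L_1\cup\{\mathbf y^\star\}\},\qquad\mathcal G=\mathcal Q\cup\{g_0\}.$$
In the SBEED format, let $\mathcal V$ and $\mathcal P$ consist of $V_{\mathbf y}$ and $\pi_{\mathbf y}$ for the same labelings, and take
$$\mathcal G=\big\{u_{\mathbf y'}+g_0,\ u_{\mathbf y'}+Q_{\mathbf y}\ :\ \mathbf y\in\mathcal L_2\cup\{\mathbf y^\star\},\ \mathbf y'\in\mathcal L_1\cup\{\mathbf y\}\big\}.$$
Its members with $\mathbf y=\mathbf y^\star$ include $R+\gamma\mathbb PV-\lambda\ln\pi$, on the support of $\mu$, for all $(V,\pi)\in\mathcal V\times\mathcal P$.

In both formats $\epsilon_{\mathcal G}=0$. The required ranges follow from $0\le Q_{\mathbf y}\le V_{\mathbf y}\le B$.

### F.4 An ideal experiment

Consider the following way to generate the types and the data.

1. Draw $n$ independent transitions at the level of types. The source cell and action follow $\mu$, and the source type has law $\Pr$.
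2. Assign distinct, uniformly random states of the appropriate cells to all their endpoints other than $s_0$.
3. Draw the types of all remaining states, and both lists, independently from the priors.

Consider an outcome with a valid instance and distinct endpoints. Its actual probability contains the factor $\Pr(\tau)E_\tau(s')$ for each successor $s'$ of type $\tau$. The corresponding ideal factor is at least $1/M$. All other ideal factors are at least the actual ones. By (9), the actual probability is at most $(1+\frac1{100n})^n\le1.02$ times the ideal one.

For our choice of $M$, repeated endpoints have probability at most $0.01$ on valid instances. Thus every event $\mathcal B$ satisfies
$$\Pr_{\rm actual}(\text{invalid or }\mathcal B)\le0.02+1.02\Pr_{\rm ideal}(\mathcal B).\tag{10}$$

Successors of $s_0$ have core labels, whereas the prior on level $0$ gives filler labels probability at most $\rho^{1-K}$. Modify the ideal experiment so that these labels follow the prior. This changes probabilities by at most $n\rho^{1-K}\le0.01$. Call the result the *modified experiment*.

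Let $\mathcal S'$ be the set of observed successors. The modified experiment has the following property.

> **(P)** Given the data, the restrictions of $\mathbf y^\star$ to $\mathcal S'$ and to $\mathcal S\setminus\mathcal S'$ each have the law of a random labeling. The two restrictions may be dependent.

To verify this, average over the flag of a source on a level. Given its label and the action, the cell and label of its successor then have law $P_{\rm avg}$. The successor's cell is independent of the source's label, and the reward depends only on the source's cell. So the source's label retains its prior given the observed transition.

The successor's label also has its prior. On the levels this holds by definition. In the sink it holds because the sign has mean zero after averaging over the source's label, by (8). Different transitions and unobserved states are independent, which proves (P).

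### F.5 The oracles do not reveal the true labeling

Let the oracles break ties lexicographically. Only finitely many functions can occur, so this rule amounts to a sufficiently small statewise perturbation of the loss. We may therefore assume that distinct functions have distinct losses.

The *null run* executes the learner on the same data and random seed, with $\mathbf y^\star$ deleted from the definitions of the classes. The actual run agrees with it unless a function built from $\mathbf y^\star$ beats one of its answers.

We first bound the corresponding probability for a fresh random labeling. Append one to $\mathcal L_1$, and execute the null run with this longer list. Call an entry of the list *essential* if deleting it would remove some answer of this run from its class. Each answer can be built from at most one entry of the list, so at most $T$ entries are essential. By exchangeability, the appended entry is essential with probability at most $T/N$.

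If that entry is not essential, the run equals the original null run, and no function built from the entry beats an answer. So a fresh labeling beats an answer of the null run with probability at most $T/N$. The same argument for $\mathcal L_2$ gives $T/N_2$.

Now condition on the data, the lists and the seed. This fixes the null run. Fix one call and one way of building a function from a labeling. The loss of that function is a sum $X_1+X_2$, where $X_1$ depends only on the labels in $\mathcal S'$ and $X_2$ only on the others.

Let $\omega$ be the conditional probability that a fresh labeling beats the answer in this way. By (P) and Lemma 5, the conditional probability for $\mathbf y^\star$ is at most $2\sqrt\omega$. Average over the conditioning and apply Jensen's inequality:

- For a call to $\mathcal V$ or $\mathcal P$, or to either class in the MSBO format, $\mathbf y^\star$ contributes one function. It wins with probability at most $2\sqrt{T/N}$.
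- For a call to $\mathcal G$ in the SBEED format, it contributes at most $N+2$ new functions. One of them wins with probability at most $2(N+2)\sqrt{T/N_2}=2\sqrt{T/N}$.

The two runs therefore differ with probability at most $2T\sqrt{T/N}=0.01$ in the modified experiment.

### F.6 Bound on the return

Let $\hat\pi$ be the output of the null run, and let $j(s)$ be the preferred action under $\mathbf y^\star$. For $1\le k<K$, put
$$A_k=\frac1M\sum_{s\in\text{level }k}\frac4{p^2}\,\mathbf 1\{s\text{ is real}\}\,\hat\pi(1-j(s)\mid s).$$
In the modified experiment, the types of unobserved states are independent given the data, the lists and the seed. Their summands have mean $1/2$, and at most $2n$ states are observed. By Hoeffding's inequality and the choice of $M$, all $A_k$ are at least $0.4$ with probability at least $0.99$.

Combine this with F.5, the cost $0.01$ of the modification, and (10). With actual probability greater than $0.9$, the instance is valid, the learner outputs $\hat\pi$, and all $A_k\ge0.4$.

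On this event, (9) shows that at each step on a level $1\le k<K$, the policy moves up with probability at least $1/3$. States are redrawn after each transition, so the times spent on these levels are independent and geometric. Each has expected discount factor at least
$$\frac{\gamma/3}{1-\gamma+\gamma/3}\ge e^{-4/H}.$$
The first two steps contribute $\gamma^2\ge e^{-4/H}$. Level $K$ is never left and has cost $1/8$, and all reachable costs are nonnegative. Consequently
$$J(\hat\pi)\le\frac H2-\frac H8e^{-4K/H}.$$

Always playing the preferred action keeps the agent on level $1$, so $J^\star\ge\frac H2-\frac H8\rho^{1-K}$. Our parameter ranges give $\rho^{1-K}\le\frac12e^{-4K/H}$, and the claimed loss follows. By averaging, some fixed valid instance has this loss with probability at least $0.9$. ∎

## G Proofs of Theorems 4 and 5

Both proofs use a mixture that nearly satisfies linear Bellman constraints and is sufficiently spread out to account for $Q^\star$. A logarithmic barrier provides the second property.

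### G.1 A common optimization step

A *local feature* assigns to each $Q$ a function $\mathcal S\times\mathcal A\to[0,1]$ whose value at $(s,a)$ is a known function of $Q(s,\cdot)$ and $a$.

**Lemma 3.** *Consider a $C$-regular instance, local features $\kappa^1\equiv1,\kappa^2,\dots,\kappa^I$ and $\phi^1,\dots,\phi^I$, and numbers $\xi,\theta\in(0,1/2]$. With probability at least $1-\delta$, one can compute a mixture $\nu$ such that*

1. *$x_\nu\le\xi$;*
2. *$\|(\mathbb E_\nu[\kappa^i_Qe_Q])^+\|\le\xi$ for all $i$;*
3. *the set $\mathcal E=\{(s,a):\theta\phi^i_{Q^\star}>3(\phi^i_\nu+\xi)\text{ for some }i\}$ has $\mu(\mathcal E)\le4I\theta$.*

*The number of oracle calls is $\mathrm{poly}(I,B,C,1/\xi,1/\theta)$, and the sample size is such a polynomial times $\ln(2|\mathcal Q||\mathcal G|/\delta)$. Transition calls to $\mathcal Q$ and least-squares calls to $\mathcal G$ suffice. If $I=1$ and $\phi^1_Q=u_Q/B$, supervised calls suffice in either format.*

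*Proof.* Put $\tau=\xi^2/(12I)$, $\beta=\tau/C$ and $\psi^i_\nu=\mathbb E_\nu[\kappa^i_Qe_Q]$. Define the convex functions
$$G(\nu)=x_\nu+\frac1{2\beta}\sum_i\|(\psi^i_\nu)^+\|^2,\qquad F(\nu)=G(\nu)-\tau\sum_i\mathbb E_\mu\ln(\phi^i_\nu+\xi).$$

*Minimizing $F$.* Up to a constant, the linearization of $F$ at $\nu$ assigns to $Q$ the value
$$(1-\gamma)\mathbb E_{d_0}V_Q+\sum_i\mathbb E\Big[\frac{(\psi^i_\nu)^+}\beta\,\kappa^i_Q\,\tilde e_Q-\frac{\tau\,\phi^i_Q}{\phi^i_\nu+\xi}\Big].$$
Run Algorithm 1 with this objective in step 2, starting from any candidate. Replace the expectation by the batch mean, and replace the residuals inside $\psi^i_\nu$ by their fits from step 3. The result is a transition loss. If $I=1$ and $\phi^1_Q=u_Q/B$, it is linear in $(V_Q,u_Q)$, so it separates over states and over $\mathcal V$ and $\mathcal P$.

By (5) and Hoeffding's inequality, these replacements change the linearization by $\mathcal O(IB^2\beta^{-1}\sqrt{\iota/m})$, uniformly over candidates and rounds, with probability at least $1-\delta$. The range of $F$, and its curvature along any segment between mixtures, are $\mathcal O(IB^2/\beta)$. Convexity therefore gives
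$$F(\nu_t)-\min F\le(1-\eta_t)\big(F(\nu_{t-1})-\min F\big)+\mathcal O(IB^2/\beta)\big(\eta_t\sqrt{\iota/m}+\eta_t^2\big).$$
By Lemma 4, a choice of $T=\mathcal O(IB^2/(\beta\theta\tau))$ and $m=\lceil T^2\iota\rceil$ yields a mixture with $F(\nu)\le\min F+\theta\tau$.

*Claims 1 and 2.* Lemma 1 with $\pi=\pi^\star$ gives $x_\nu+\mathbb E_{d^\star}e_\nu\ge0$, using (2) if $\lambda>0$ and (1) otherwise. Thus $x_\nu\ge-\sqrt C\|e_\nu^+\|$. Since $\psi^1_\nu=e_\nu$,
$$G(\nu)\ge-\tau+\frac1{4\beta}\sum_i\|(\psi^i_\nu)^+\|^2.\tag{11}$$
Let $\nu^\star$ be the point mass at $Q^\star$, so that $G(\nu^\star)=0$. Comparing $F(\nu)$ with $F(\nu^\star)$ gives
$$G(\nu)\le\tau I\ln(1+1/\xi)+\tau\le\xi/6.$$
This proves claim 1. With (11) it gives $\sum_i\|(\psi^i_\nu)^+\|^2\le\beta\xi\le\xi^2$, which proves claim 2.

*Claim 3.* Let $\nu'=(1-\theta)\nu+\theta\nu^\star$. Convexity and (11) give $G(\nu')\le G(\nu)+\theta\tau$. Comparing $F(\nu)$ with $F(\nu')$ yields
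$$\sum_i\mathbb E_\mu\ln\frac{\phi^i_{\nu'}+\xi}{\phi^i_\nu+\xi}\le2\theta.$$
Each logarithm is at least $\ln(1-\theta)\ge-2\theta$. On $\mathcal E$, one of them exceeds $\ln3>1$. Hence $\mu(\mathcal E)\le2\theta+2I\theta\le4I\theta$. ∎

In the next two proofs, $\pi^\circ$ is a deterministic policy minimizing $u^\star$, so that $u^\star(s,\pi^\circ(s))\le\lambda\ln|\mathcal A|$. By (1), every policy satisfies
$$J^\star-J(\pi)\le J^\star_\lambda-J(\pi)=H\,\mathbb E_{d^\pi}u^\star.\tag{12}$$

### G.2 Proof of Theorem 4

If $\lambda\ln|\mathcal A|>\epsilon/(6\Lambda)$, then $1/\lambda<6\Lambda\ln|\mathcal A|/\epsilon$, and Theorem 1 proves the claim. Assume the opposite, which implies $\Lambda\le1/\lambda$.

Apply Lemma 3 with $I=1$, $\phi^1_Q=u_Q/B$ and
$$\theta=\frac{\epsilon^2}{36CH^2},\qquad\xi=\frac{\epsilon}{6\Lambda(1+\sqrt C+B)}.$$
Output $\hat\pi(s)\in\arg\min_au_\nu(s,a)$. Put $L=3/\theta$ and
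$$\xi'=\lambda\ln|\mathcal A|+(1+\sqrt C+B)\xi\le\frac\epsilon{3\Lambda}.$$
Outside $\mathcal E$ we have $u^\star\le L(u_\nu+B\xi)$. By (1), (12) and Lemma 3, every policy satisfies
$$\mathbb E_{d^\pi}u_\nu\le\mathbb E_{d^\pi}u^\star+(1+\sqrt C)\xi.\tag{13}$$

Let $\sigma$ be the first time at which $(s_t,\hat\pi(s_t))\in\mathcal E$. Let $\pi_k$ follow $\hat\pi$ before time $\min\{k,\sigma\}$ and $\pi^\circ$ from then on. Define
$$U_k=(1-\gamma)\,\mathbb E_{\hat\pi}\sum_{t<\min\{k,\sigma\}}\gamma^tu^\star(s_t,a_t).$$
Then $\mathbb E_{d^{\pi_k}}u^\star\le U_k+\lambda\ln|\mathcal A|$.

On the event $\{\sigma>k\}$, the trajectories of $\hat\pi$ and $\pi_k$ agree up to $s_k$. Moreover, $u_\nu$ is nonnegative and $\hat\pi$ minimizes it. Using (13) in the last step,
$$\begin{aligned}U_{k+1}-U_k&=(1-\gamma)\gamma^k\,\mathbb E_{\hat\pi}\big[\mathbf 1\{\sigma>k\}\,u^\star(s_k,a_k)\big]\\&\le L\big(\mathbb E_{d^{\pi_k}}u_\nu+B\xi\big)\le L(U_k+\xi').\end{aligned}$$
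Thus $U_k+\xi'\le(1+L)^k\xi'$. For $k=\lceil H\ln(3/\epsilon)\rceil$ this is at most $\Lambda\xi'\le\epsilon/3$. By (12), $J^\star-J(\pi_k)\le\epsilon H/3$.

Finally, $\mathbb E\gamma^\sigma\le Hd^{\hat\pi}(\mathcal E)\le H\sqrt{4C\theta}=\epsilon/3$. Hence
$$J(\pi_k)-J(\hat\pi)\le H\big(\gamma^k+\mathbb E\gamma^\sigma\big)\le2\epsilon H/3.\qquad∎$$

### G.3 Proof of Theorem 5

For a finitely supported random variable $X$ and $\alpha\in(0,1)$, let $\mathrm{low}(X)$ be the mean of its lowest $\alpha$-fraction. We use the standard representations (see Rockafellar and Uryasev, 2002)
$$\mathrm{low}(X)=\min\big\{\mathbb E[ZX]:0\le Z\le1/\alpha,\ \mathbb EZ=1\big\}=\max_t\big\{t-\mathbb E(t-X)^+/\alpha\big\}.$$
The maximum is attained at an $\alpha$-quantile. The first representation shows that $\mathrm{low}$ is monotone, concave and positively homogeneous, and commutes with adding constants.

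Let $B=t_1>\dots>t_I=-B$ be a grid of spacing $\omega$. Apply Lemma 3 with $\kappa^i_Q=\phi^i_Q=\mathbf 1\{Q\le t_i\}$, and take $\xi\le\alpha=\theta/6$. With $Q\sim\nu$, define
$$\hat Q(s,a)=\mathrm{low}\big(Q(s,a)\big).$$
Output a greedy policy $\hat\pi$ for $\hat Q$.

*Upper bound on $\hat Q$.* Fix $(s,a)\notin\mathcal E$, and choose $t_i\in[Q^\star(s,a),Q^\star(s,a)+\omega]$. Then $\phi^i_{Q^\star}=1$, so $\phi^i_\nu\ge\theta/3-\xi\ge\alpha$. Therefore
$$\hat Q\le Q^\star+\omega\quad\text{outside }\mathcal E.\tag{14}$$

*Lower bound on $\hat Q$.* Fix $(s,a)$. Let $t$ attain the maximum for $\mathrm{low}(\mathcal TQ(s,a))$, and choose $t_i\in[t-\omega,t]$. Then
$$\mathbb E_\nu(t_i-Q)^+=\mathbb E_\nu\big[\kappa^i_Q(t_i-\mathcal TQ)\big]+\psi^i_\nu\le\mathbb E_\nu(t-\mathcal TQ)^++\psi^i_\nu.$$
Hence $\hat Q\ge\mathrm{low}(\mathcal TQ)-f$, where $f=\omega+\alpha^{-1}\sum_i(\psi^i_\nu)^+$.

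At each state, $V_Q\ge\langle\pi_{\hat Q},Q\rangle+\lambda\mathcal H(\pi_{\hat Q})$. The properties of $\mathrm{low}$ give $\mathrm{low}(V_Q)\ge V_{\hat Q}$, and then $\mathrm{low}(\mathcal TQ)\ge\mathcal T\hat Q$. So $D=Q^\star-\hat Q$ satisfies
$$D\le f+\gamma\mathbb P(V^\star_\lambda-V_{\hat Q})\le f+\gamma\mathbb P\langle\pi^\star,D\rangle.$$
Unroll this inequality along $\pi^\star$. If $\pi'$ follows $\hat\pi$ for $k$ steps, $\pi^\circ$ for one step and $\pi^\star$ afterwards, then
$$(1-\gamma)\gamma^k\,\mathbb E_{\hat\pi}D\big(s_k,\pi^\circ(s_k)\big)\le\mathbb E_{d^{\pi'}}f\le\sqrt C\,(\omega+I\xi/\alpha).\tag{15}$$

*Suboptimality.* Since $\hat\pi$ is greedy,
$$u^\star(s,\hat\pi(s))\le\lambda\ln|\mathcal A|+D(s,\pi^\circ(s))-D(s,\hat\pi(s)).$$
Average under $d^{\hat\pi}$. For the first $D$ term, use (15) at times $k<k_0$ and $|D|\le2B$ afterwards. For the second, use (14) and $d^{\hat\pi}(\mathcal E)\le\sqrt{4CI\theta}$. We obtain
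$$\mathbb E_{d^{\hat\pi}}u^\star\le\lambda\ln|\mathcal A|+2B\gamma^{k_0}+(1+k_0\sqrt C)\,\omega+4B\sqrt{CI\theta}+\frac{6k_0\sqrt C\,I\xi}{\theta}.$$
Choose $k_0,\omega,\theta,\xi$, in this order, so that each of the last four terms is at most $\epsilon/4$. Then $k_0$, $I$, $1/\theta$ and $1/\xi$ are polynomial in $C$, $H$ and $1/\epsilon$. Inequality (12) gives (3). ∎

## H Technical Lemmas

**Lemma 4.** *Let $\eta_t=2/(t+1)$ and $b\ge0$. If $F_t\le(1-\eta_t)F_{t-1}+\eta_ta+\eta_t^2b$ for $1\le t\le T$, then $F_T\le a+4b/(T+1)$.*

*Proof.* Multiplying by $t(t+1)$ gives $t(t+1)F_t\le(t-1)tF_{t-1}+2ta+4b$. Sum over $t$. ∎

**Lemma 5.** *Let $X_1,X_2$ have any joint law. Let $Y_1,Y_2$ be independent with the same marginals, and put $\omega=\Pr(Y_1+Y_2<c)$. Then $\Pr(X_1+X_2<c)\le2\sqrt\omega$.*

*Proof.* Assume $\omega<1$ and fix $t\in(\sqrt\omega,1)$. Choose $q_i$ with $\Pr(X_i<q_i)\le t\le\Pr(X_i\le q_i)$. If $q_1+q_2<c$, independence would give $\omega\ge t^2$, which is false. Hence $X_1+X_2<c$ implies $X_1<q_1$ or $X_2<q_2$, an event of probability at most $2t$. Let $t\downarrow\sqrt\omega$. ∎

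**Lemma 6 (Bernstein's inequality).** *Let $X_1,\dots,X_m$ be i.i.d. with $|X_i|\le c$ and variance $\sigma^2$. With probability at least $1-\delta$,*
$$\Big|\frac1m\sum_{i=1}^mX_i-\mathbb EX_1\Big|\le\sqrt{\frac{2\sigma^2\ln(2/\delta)}m}+\frac{4c\ln(2/\delta)}{3m}.$$
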